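# An Exact $p$-norm Method for Max-Convolution in $k^{4/3+o(1)}$ Unit-Cost Real Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-convolution can be approximated by raising both inputs to a power $p$ and convolving them in the standard way. A sufficiently large $p$ identifies the exact maxima, but the required $p$ depends on how close the competing products are, and for real inputs it is unbounded. We remove this dependence. We give a randomized algorithm that always returns the exact max-convolution of two nonnegative real vectors of length $k$, in $k^{4/3+o(1)}$ expected operations on the real RAM. This machine performs exact $+,-,\times,\div$ and comparisons at unit cost, and has no floor function, logarithms or roots. The intermediate numbers are very large, so the bound counts arithmetic operations, not bit operations. The smallest published exponent we know of, obtained on a weaker machine, is $1.834$, and the usual route through min-plus matrix products cannot go below $3/2$. In the same model, the exact Viterbi path of a hidden Markov model with $n$ steps, $k$ states and a Toeplitz transition matrix is found in $nk^{4/3+o(1)}$ expected operations.

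## 1 Introduction

Max-product inference performs a max-convolution whenever one discrete variable is the sum of two others. This happens at every node of a probabilistic convolution tree (Serang, 2014), and at every step of the Viterbi algorithm when the transition matrix is Toeplitz. For nonnegative vectors $L$ and $R$ of length $k$, the task is to compute
$$M[m]=(L*_{\max}R)[m]=\max_\ell L[\ell]\,R[m-\ell].$$
The naive method takes $O(k^2)$ operations, whereas the fast Fourier transform (FFT) performs standard convolution in $O(k\log k)$.

Faster methods are of two kinds. Those of the first kind are exact. Bremner et al. (2006) reduce the problem to $O(\sqrt k)$ min-plus products of matrices of order $O(\sqrt k)$. The recent algorithm of Alman and Vassilevska Williams (2026) for these products therefore gives a truly subquadratic bound. It has since been improved, and the smallest exponent we have seen recorded is $1.834$ (Zhou, 2026, Lemma 3.9). These algorithms do not need unit-cost multiplication of large numbers. However, the matrix products have $k^{3/2}$ entries in total, which limits this route. Decision trees can be much shallower (Kane, Lovett and Moran, 2019), but they are not charged for deciding which comparisons to make.

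Methods of the second kind use the FFT through the inequality
$$M[m]^p\le (L^p*R^p)[m]\le k\,M[m]^p .$$
Serang (2015) proposed this as a numerical method. Pfeuffer and Serang (2015) bounded its error and improved it with a null space projection that combines several norms. If unequal products always differ by a factor of at least $1+\gamma$, then $p\approx\gamma^{-1}\log k$ separates them, and repeated squaring gives an exact method using about $k\log(1/\gamma)$ operations, up to logarithmic factors. For integer log-weights the idea goes back to Yuval (1976); see also Brysiewicz, Hauenstein and Hills (2023). On real inputs $\gamma$ can be arbitrarily small. Chan, Vassilevska Williams and Xu (2022) point out that Yuval's argument covers integers but not necessarily reals.

Here we make the $p$-norm method exact at a cost that depends only on $k$.

**Theorem 1.** *On the unit-cost real RAM with $+,-,\times,\div$ and comparisons, a randomized algorithm computes $L*_{\max}R$ and a maximizing index for every $m$, for arbitrary nonnegative real vectors of length $k$, in $k^{4/3+o(1)}$ expected operations. Its output is always correct. The same holds for $(\max,+)$ and $(\min,+)$ convolution of real vectors.*

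Near-ties are what defeat a fixed $p$. If an entry takes part in fewer than $r$ of them, we can afford to list them. Otherwise the near-ties give approximate linear relations, and these express all such entries through about $k/r$ generators. We replace the generators by integers in about $(k/r)^2$ operations, and apply the $p$-norm method to the integers. Balancing this against the listing cost $kr$ gives $r=k^{1/3}$.

The closest earlier work is that of Fischer, Polak and Schmidt (2026a,b), whose real-to-integer reductions have the same outline. They cover the inputs occurring in many near-ties by subset sums of a small set, round that set by the theorem of Frank and Tardos (1987), and list the remaining cases. Together with Yuval's method, this solves real all-pairs shortest paths in $O(n^{3-\varepsilon})$ operations in our model. Chan, Vassilevska Williams and Xu (2023, Remark 9.11) obtain a truly subquadratic bound for real 3SUM in the same model.

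Two new steps give the exponent $4/3$. First, we obtain the generators directly from the near-ties, with a separate tolerance for each entry. Second, we replace Frank–Tardos rounding by an almost quadratic construction. It preserves the signs of only most relations, but a quadratic weight inside the convolution ensures that its mistakes never hide a maximum.

## 2 Methods

We fix the model, restate the problem in terms of triples, and give the algorithm. Its subroutines are constructed and analyzed in Section 3.

### 2.1 Model of Computation

The machine has real registers with exact $+,-,\times,\div$ and comparisons, the usual $O(\log k)$-bit index registers, and random bits. The notation $\tilde O$ hides factors polylogarithmic in $k$. We assume that $k$ is large.

We describe the $(\max,+)$ version. Integer combinations of the inputs are called *data*. Data are only added, subtracted and compared. The same algorithm therefore solves the $(\max,\times)$ version: each datum stands for a logarithm and is stored as its exponential, so addition becomes multiplication. All other numbers are built from the constant $1$, guided by the outcomes of comparisons.

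We use three standard facts.

- A quotient of two data that is at most $2^B$ in absolute value can be found to $B$ binary places by long division, in $O(B)$ operations. Rounding a non-data number of that size also costs $O(B)$, as does raising a number to a $B$-bit integer power.
- Cyclic convolution of length $N$ takes $\tilde O(N)$ operations, without needing roots of unity (Cantor and Kaltofen, 1991).
- A nonsingular $K\times K$ linear system with $s$ nonzero coefficients is solved exactly in $O(Ks)$ operations, by conjugate gradients on the normal equations (Hestenes and Stiefel, 1952).

### 2.2 Positive Triples

Let $N$ be the least power of two with $N\ge2k$, and put $r=\lceil N^{1/3}\rceil$. Take three disjoint copies of $\mathbb Z_N$, called *classes*, whose elements are *vertices*. A *triple* $e=(a,b,c)$ has one vertex from each class and satisfies $a+b+c\equiv0\pmod N$. Two vertices lie in at most one common triple.

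For any numbers or vectors $x_v$ attached to the vertices, write $x(e)=x_a+x_b+x_c$. We maintain a set $U$ of *active* vertices, and a triple is active if its three vertices are. Given data $x$, a triple is *positive* if $x(e)>0$. In the application, the first two classes hold the inputs and the third holds the negated best values found so far. Positive triples are then exactly the improvements.

An integer vector is *short* if it has $N^{o(1)}$ nonzero entries, each of absolute value $N^{O(1)}$.

### 2.3 Filters

A *filter* assigns to each active vertex a real $H_v$ and a real $X_v>0$ such that, for every active triple, the weight
$$W(e)=(H_a+H_b+H_c)^2\,X_aX_bX_c \tag{1}$$
is either at most $1$ or at least $2N$. In the second case $e$ is *accepted*. We write $P$ for the set of accepted triples and $P(v)$ for those through $v$.

The numbers $X_v$ play the role of $L^p$ and $R^p$. After the square is expanded, sums of $W$ become standard convolutions. The algorithm builds filters that accept fewer and fewer triples, while always accepting the positive ones.

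**Algorithm 1: Listing the positive triples.** The input is $x$ and an initial active set $U$. Put $J=4\log_2N$. Start with an empty *pool* of triples and the filter $H_v=N$, $X_v=1$, which accepts every active triple. For $j=0,1,\dots,J$:

1. Collect accepted triples for each active vertex (Lemma 2), and add them to the pool.
2. Deactivate every $v$ for which all of $P(v)$ was collected. If no vertex remains active, return the positive triples in the pool.
3. If $j=J$, or if some vertex that is still active collected fewer than $40r$ triples, test all initially active triples directly and return.
4. For each active $v$, let $\theta_v$ be the $r$-th smallest value of $|x(e)|$ among pool triples through $v$. Put $x'_v=4^{j+1}x_v+\theta_v$.
5. Express $x'$ approximately through few generators (Lemma 3). Round it up to a vector $\hat x$ that is expressed exactly through few generators (Lemma 4).
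6. Build the next filter so that it accepts every active triple with $\hat x(e)>0$, and few others (Lemma 6).

## 3 Results

We analyze the subroutines in the order in which they are used, and then prove Theorem 1.

### 3.1 Collecting Accepted Triples

The first lemma uses the standard isolation technique for finding witnesses (see Alon and Naor, 1996).

**Lemma 2.** *Given a filter, $\tilde O(Nr)$ operations suffice to collect a set $C(v)\subseteq P(v)$ for each active $v$, and to decide without error whether $C(v)=P(v)$. For any sets $T_v\subseteq P(v)$ fixed in advance with $|T_v|\ge|P(v)|/20$, with probability at least $1-N^{-5}$ every active $v$ satisfies*
$$|C(v)\cap T_v|\ge\min(|T_v|,40r).$$

*Proof.* By symmetry, consider $v$ in the third class. Set $X=H=0$ on inactive vertices. For a subset $I$ of the first class, $O(1)$ convolutions give, for all $v$ at once, the total weight of the triples through $v$ whose first vertex is in $I$. Rejected triples contribute at most $N$. So this total is at least $2N$ exactly when one of these triples is accepted.

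A *trial* does the following for each rate $\pi\in\{1/2,1/4,\dots,1/(4N)\}$. Include each index in $I$ independently with probability $\pi$. For every bit position, apply the test above to the indices of $I$ having that bit set. The answers spell an index for each $v$. Add the corresponding triple to $C(v)$ if direct evaluation of (1) shows that it is accepted. If $I$ meets exactly one triple of $P(v)$, that triple is found.

Suppose $P(v)$ is nonempty. One of the rates satisfies $1/4<\pi|P(v)|\le1/2$. At this rate each member of $P(v)$ is isolated with probability at least $1/(8|P(v)|)$, and these events are disjoint. If $i$ members of $T_v$ are known, a trial therefore finds a new one with probability at least $(|T_v|-i)/(160|T_v|)$. Thus $\min(|T_v|,40r)$ members are found after $O(r\log N)$ trials in expectation. Markov's inequality, $O(\log N)$ independent repetitions and a union bound give the stated probability.

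Finally, subtract the weights of $C(v)$ from the total weight through $v$. The remainder is below $2N$ exactly when $C(v)=P(v)$. ∎

### 3.2 Near-Ties Give Few Generators

The counting in the next proof follows the doubling argument for two-query locally decodable codes (Goldreich, Karloff, Schulman and Trevisan, 2006). To keep the expressions short, we use clustering in the style of Elkin and Peleg (2004).

**Lemma 3.** *Suppose that each active $v$ comes with a number $\theta_v\ge0$ and $r$ triples through $v$, not necessarily active, with $|x(e)|\le\theta_v$. In $rN^{1+o(1)}$ operations one can choose $K\le N^{1+o(1)}/r$ vertices, with values $g\in\mathbb R^K$, and vectors $F_v\in\mathbb Z^K$ such that every active $v$ satisfies*
$$\|F_v\|_1\le D,\qquad |x_v-F_v\cdot g|\le(D+1)\theta_v,\qquad\text{where } D=N^{o(1)}.$$

*Proof.* Treat each class separately, and process its active vertices in nondecreasing order of $\theta_v$. Removing $v$ from its $r$ triples leaves a matching of $r$ edges between the other two classes. We label these edges by $v$.

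Suppose that the ends of one such edge $ab$ are joined by a walk of length $\ell\le D$ whose edges are labeled by earlier generators $v_1,\dots,v_\ell$. The graph is bipartite, so $\ell$ is odd. Taking the alternating sum of the corresponding triples gives
$$\Big|x_a+x_b+\sum_{i=1}^{\ell}(-1)^{i-1}x_{v_i}\Big|\le\ell\theta_v .$$
Hence $x_v$ is within $(\ell+1)\theta_v$ of $\sum_i(-1)^{i-1}x_{v_i}$, and this defines $F_v$. If the data structure below supplies no such walk, then $v$ becomes a generator, $F_v$ is a unit vector, and the edges of $v$ are inserted.

*The data structure.* Let $\Delta=2^{\lceil\sqrt{\log_2N}\rceil}$. We maintain a forest. Each node has a height, a vertex called its *site*, and a list of nodes of the same height. Initially every vertex of the two classes is the site of one node of height $0$. For a vertex $a$, let $a_0,\dots,a_{h(a)}$ be this node and its ancestors.

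For an edge $ab$, put $h=\min(h(a),h(b))$. Call the edge *spanned* if $a_h=b_h$, or if one of these nodes is on the other's list. A vertex becomes a generator when none of its $r$ edges is spanned.

Inserting an edge that is by then spanned does nothing. Otherwise, name its ends so that $a_h$ is a root, and append $b_h$ to the list of $a_h$. If that list now has $\Delta$ members, give $a_h$ a parent as follows.

- If some member is marked by a node of height $h+1$, use that node.
- Otherwise, create a node of height $h+1$ with the same site as $a_h$. Use it, and mark all $\Delta$ members by it.

A node is marked at most once, so there are at most $2N/\Delta^h$ nodes of height $h$. All heights are therefore at most $h^*=\log_\Delta(2N)$.

With every list entry and parent pointer, store the walk between the two sites that results from these rules. Let $D_h$ bound the length of the walk from a vertex to the site of its ancestor of height $h$. List walks at height $h$ have length at most $2D_h+1$, and a parent walk consists of at most two list walks. We may thus take $D_0=0$ and $D_{h+1}=5D_h+2$, so $2D_h+1=5^h$. The ends of a spanned edge are joined by a walk of length at most $D=2\cdot5^{h^*}=N^{o(1)}$. Each test or insertion costs $N^{o(1)}$.

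*The number of generators.* Let $\phi(a)$ be $\Delta h(a)$ plus the length of the list of the root above $a$. It never decreases, it increases whenever that list is extended, and it stays below $\Delta(h^*+1)$.

Consider an edge $ab$ of a new generator. If it is still unspanned at its turn, its insertion increases $\phi(a)+\phi(b)$. If it has become spanned, this sum has already increased, because only the lists of roots are ever extended. The $r$ edges are disjoint, so each generator increases $\sum_a\phi(a)$ by at least $r$. Each class therefore has at most $2N\Delta(h^*+1)/r$ generators. ∎

### 3.3 Rounding the Residuals

The errors left by Lemma 3 may all have different orders of magnitude. We show that few magnitudes need to be represented accurately.

**Lemma 4.** *Let $x'_v=F_v\cdot g+\rho_v$ for $v\in U$, where $g$ consists of $K\le N^{2/3+o(1)}$ data and the $F_v$ are short. Let $\beta\ge7$ be an integer with $\beta=O(\log N)$. In $N^{4/3+o(1)}$ expected operations one can find $\hat x_v\ge x'_v$ such that the numbers $2^\beta\hat x_v$ are given as short combinations of a common list of $N^{2/3+o(1)}$ data. The implication*
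$$\hat x(e)>0\ \Longrightarrow\ x'(e)>-2^{6-\beta}\max_{v\in e}|\rho_v| \tag{2}$$
*fails for at most $\frac34r|U|$ active triples in expectation.*

*Proof.* A *random form* is obtained by choosing uniformly an active vertex from each of the first two classes and completing them to a triple $e$. The form is $F(e)$ if $e$ is active, and $0$ otherwise. (If one of these classes has no active vertex, there is nothing to prove.) Let $q=N^{O(1)}$ bound all $\|F(e)\|_1$.

We use a pigeonhole argument like that of Kane, Lovett and Moran (2019). Suppose that $t\le N^2$ forms $F$ have nonzero magnitudes $|F\cdot g|$, each more than twice the preceding one. The $2^t$ subset sums of these magnitudes are distinct. After adjusting signs, so are the subset sums of the forms. Hence
$$t\le K\log_2(2N^2q+1)=:K'.$$

*The scales.* Draw $S=\lceil12NK'/r\rceil$ independent random forms. Scan their nonzero magnitudes in increasing order. Keep the first, and then each one that exceeds twice the last one kept. Also sort the nonzero $|\rho_v|$, and keep the first, the last and every $r$-th. The kept numbers are the *scales* $s_1<s_2<\cdots$. There are $N^{2/3+o(1)}$ of them.

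Call an active triple *bad* in either of two cases.

- Two of its residuals have magnitudes in the same open interval $(s_i,s_{i+1})$. Each interval contains fewer than $r$ residuals, so there are at most $r|U|/2$ such triples.
- The magnitude $|F(e)\cdot g|$ is nonzero and is not within a factor $4$ of any scale. It is then not within a factor $2$ of any sampled magnitude. Among $S+1$ forms, at most $K'$ are isolated from all the others in this way. By symmetry, the expected number of such triples is at most $|U|^2K'/(S+1)\le r|U|/4$.

*The rounding.* Leave zero residuals unchanged. Otherwise let $i$ be least with $|\rho_v|\le16s_i$, and round $\rho_v$ up to a multiple of $2^{-\beta}s_i$. If $\rho_v<0$ and $i>1$, take the minimum of this value and $-16s_{i-1}$. Call the result $\hat\rho_v$, and set $\hat x_v=F_v\cdot g+\hat\rho_v$. Then $2^\beta\hat x_v$ is a short combination of $g$ and the scales. For every $i$:

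- If $|\rho_v|\le16s_i$, then $0\le\hat\rho_v-\rho_v\le2^{-\beta}s_i$.
- If $|\rho_v|>16s_i$, then $\hat\rho_v$ has the sign of $\rho_v$, and $|\hat\rho_v|\ge16s_i$.

Let $e$ be an active triple that is not bad, and put $\rho=\max_{v\in e}|\rho_v|$. If $\rho=0$, then $\hat x(e)=x'(e)$. If $s_i/16\le\rho\le16s_i$ for some $i$, then $\hat x(e)-x'(e)\le48\cdot2^{-\beta}\rho$. Both cases give (2).

Otherwise $16s_i<\rho<s_{i+1}/16$ for some $i$, and the other two residuals have magnitude at most $s_i$. Moreover, $|F(e)\cdot g|$ is either at least $s_{i+1}/4$ or at most $4s_i$. In the first case $F(e)\cdot g$ determines the signs of both $x'(e)$ and $\hat x(e)$, since $3(\frac1{16}+\frac1{128})<\frac14$. In the second case the largest residual determines both signs, since the remaining terms total at most $8s_i$. Again (2) holds. ∎

### 3.4 Orthogonalizing Sparse Vectors

We will need the Gram–Schmidt directions of $K$ short vectors, and can afford only about $K^2$ operations. The null space projection of Pfeuffer and Serang recovers the values in a vector from their power sums. Its matrix counterpart is the recurrence of Lanczos (1950). Applied to a matrix with widely separated eigenvalues, this recurrence produces all the directions in one pass.

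**Lemma 5.** *Let $F_1,\dots,F_n$ be nonzero integer vectors spanning $\mathbb R^K$, with $s$ nonzero entries in total. Assume that $n$ and all entries are bounded by $N^{O(1)}$. Let $E_1,\dots,E_K$ be those vectors that are not in the span of their predecessors, and put $V_t=\operatorname{span}(E_1,\dots,E_t)$. For any constant $c$, in $\tilde O(Ks)$ operations one can identify the $E_t$ and compute vectors $v_t$ such that $v_tv_t^\top/(v_t\cdot v_t)$ is entrywise within $2^{-N^c}$ of the orthogonal projector onto the line $V_t\cap V_{t-1}^\perp$.*

*Proof.* Write $E_t=F_{i_t}$. Each line $V_t\cap V_{t-1}^\perp$ contains a nonzero integer vector with $N^{O(1)}$-bit entries. By Cauchy's root bound, $b_0=(1,T,\dots,T^{K-1})$ is orthogonal to none of these lines for a suitable integer $T=2^{N^{O(1)}}$. For a parameter $w$, put
$$A=\sum_{i=1}^n w^{n-i}F_iF_i^\top,\qquad v_1=Ab_0,\qquad \mathcal K_t=\operatorname{span}(v_1,Av_1,\dots,A^{t-1}v_1).$$
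Obtain $v_{t+1}$ by orthogonalizing $Av_t$ against $v_t$ and $v_{t-1}$ (against $v_1$ alone when $t=1$). Since $A$ is symmetric, $v_1,\dots,v_t$ is an orthogonal basis of $\mathcal K_t$ whenever $\dim\mathcal K_t=t$. Each step costs $O(s)$.

We claim that $\mathcal K_t\to V_t$ as $w\to\infty$, with the $F_i$ fixed. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_t$. On unit vectors, the quadratic form of $A$ is $\Omega(w^{n-i_t})$ on $V_t$ and $O(w^{n-i_t})$ on $V_{t-1}^\perp$. The Courant–Fischer theorem gives $\lambda_t=\Theta(w^{n-i_t})$.

For $l<t$ we have $w^{n-i_l}(E_l\cdot u_t)^2\le\lambda_t$, so $E_l\cdot u_t\to0$. Thus $\operatorname{span}(u_t,\dots,u_K)\to V_{t-1}^\perp$ for every $t$, and the line of $u_t$ tends to $V_t\cap V_{t-1}^\perp$. In particular $|v_1\cdot u_t|=\Theta(\lambda_t)$. Expanding in the eigenbasis now gives
$$\frac1{v_1\cdot u_t}\prod_{l<t}\Big(I-\frac A{\lambda_l}\Big)v_1=u_t+o(1).$$
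The left side lies in $\mathcal K_t$. Hence, for large $w$, the space $\mathcal K_t$ has dimension $t$, and it tends to $V_t$.

To make the convergence effective, let $Z$ have columns $v_1,\dots,A^{t-1}v_1$. Subtract the projector onto $V_t$ from $Z(Z^\top Z)^{-1}Z^\top$. Each entry of the difference is a ratio of integer polynomials in $w$, of degree $N^{O(1)}$ and with $N^{O(1)}$-bit coefficients. The denominator is a constant multiple of the nonzero polynomial $\det(Z^\top Z)$. The ratio tends to zero, so its numerator has smaller degree than its denominator. For $w\ge2^{N^{O(1)}}$, the denominator is therefore nonzero and the ratio is at most $2^{N^{O(1)}}/w$ in absolute value. Take $w=2^{N^C}$ with $C$ a large constant. Subtracting consecutive projectors gives the stated accuracy.

Finally, after $E_1,\dots,E_{t-1}$ have been found, continue scanning the list. Vectors before $E_t$ have projection zero on the $t$-th line, whereas the projection of $E_t$ has length at least $2^{-N^{O(1)}}$. For large $C$, a sparse inner product with $v_t$ distinguishes the two cases. ∎

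### 3.5 Building a Filter

**Lemma 6.** *Let $g$ consist of $K\le N^{2/3+o(1)}$ data, and let $F_v\in\mathbb Z^K$ be short for $v\in U$. In $N^{4/3+o(1)}$ expected operations one can build a filter that always accepts every active triple with $F(e)\cdot g>0$. In expectation it accepts at most $r|U|/4$ other triples.*

*Proof.* Let $q\ge2$ be an integer bounding all $\|F(e)\|_1$, with $q=N^{O(1)}$. In this proof a *form* is an integer vector of $\ell_1$-norm at most $q$. Put $Q=q^K$ and $z=32NQ^4$.

**Step 1: Levels.** Given a list of forms that includes the unit vectors, sort it by increasing $|F\cdot g|$. Keep each form that is independent of its predecessors. This gives the *greedy basis* $E_1,\dots,E_K$, which we use as the rows of a matrix $E$. Put $y_t=E_t\cdot g$.

Every form has an expansion $F=\sum_tn_tE_t$. By Cramer's rule and Hadamard's inequality, each $n_t$ is zero or satisfies $1/Q\le|n_t|\le Q$. The *level* of a nonzero form is the largest $t$ with $n_t\ne0$.

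Suppose that $\nu_1<\dots<\nu_K$ are integers and $Eh=(z^{\nu_t})_t$. For $F$ of level $t$, the terms of $F\cdot h=\sum_ln_lz^{\nu_l}$ with $l<t$ total at most $2Qz^{\nu_t-1}$ in absolute value. Therefore
$$\frac{z^{\nu_t}}{2Q}\le|F\cdot h|\le2Qz^{\nu_t}. \tag{3}$$
This remains true if some entries of the right-hand side before the $t$-th are replaced by zero. Taking $\nu_t=t$, we see that after solving one linear system, the level of any short form can be found in $N^{o(1)}$ operations.

**Step 2: Choosing the basis.** Call a nonzero form of level $t$ *exceptional* if $|F\cdot g|<|y_t|$. Equivalently, it is outside the span of the listed forms $F'$ with $|F'\cdot g|\le|F\cdot g|$.

We use the sampling argument of Karger, Klein and Tarjan (1995). Let the list consist of the unit vectors and $S$ independent random forms, drawn as in Lemma 4. Among $S+1$ samples, those that are exceptional with respect to the other $S$ are linearly independent. Indeed, in a dependency, a member of largest magnitude would not be exceptional. By symmetry, a fresh sample is exceptional with probability at most $K/(S+1)$. Take $S=\lceil12NK/r\rceil$. The expected number of active triples with exceptional forms is then at most $r|U|/4$.

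To compute the basis, process the samples in batches, each as large as all earlier batches together. Discard the forms in a batch that are not exceptional for the current basis. This does not change the span of the forms of magnitude at most any given threshold. In expectation, at most $K$ forms of a batch remain. Merge them with the current basis and apply Lemma 5. The total expected cost is $(K^2+S)N^{o(1)}$.

Let $t_0$ be the number of zero values among the $y_t$. If $t_0=K$, use the filter $H_v=0$, $X_v=1$. Assume from now on that $t_0<K$.

**Step 3: Bounding the gaps.** Put $B=\lceil\log_2(200K^2Q)\rceil$. Define rationals $\bar y_t$ with the same signs as the $y_t$ as follows. Set $|\bar y_{t_0+1}|=1$, and let $|\bar y_{t+1}/\bar y_t|$ be $\min(|y_{t+1}/y_t|,2^B)$ truncated to $B$ binary places. For $l\le t$ and $t>t_0$,
$$\left|\frac{y_l}{|y_t|}-\frac{\bar y_l}{|\bar y_t|}\right|\le2K2^{-B}.$$
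If no ratio between $l$ and $t$ was capped, this follows by multiplying the truncation errors. If one was capped, both terms are at most $2^{-B}$ in absolute value.

Solve $E\bar g=\bar y$. Every form of level $t>t_0$ then satisfies
$$\left|\frac{F\cdot g}{|y_t|}-\frac{F\cdot\bar g}{|\bar y_t|}\right|\le2K^2Q2^{-B}\le\frac1{100}. \tag{4}$$

**Step 4: Shortening the numbers.** The magnitudes in $\bar g$ may span about $K^2$ bits, which is too many to exponentiate $K$ times. We shrink the gaps between orthogonal layers, in the spirit of layered least squares (Vavasis and Ye, 1996).

Let $p_t$ be the projection of $\bar g$ onto $V_t\cap V_{t-1}^\perp$, and put $\Gamma_t=\sum_{l\le t}\|p_l\|_\infty$. We have $p_t=0$ for $t\le t_0$, and $1\le|\bar y_t|\le q\Gamma_t$ for $t>t_0$. Since $\|\bar g\|_\infty\le2^{N^{O(1)}}$, Lemma 5 gives all the $p_t$ to accuracy $2^{-N}$. In particular, we can compute numbers $G_t$ with $\Gamma_t\le G_t\le2\Gamma_t$ for $t>t_0$. Put $\Lambda=100qK$, and define
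$$\kappa_{t_0+1}=\Lambda,\qquad \kappa_{t+1}=\kappa_t\min\Big(1,\frac{\Lambda G_t}{|\bar y_{t+1}|}\Big),\qquad \sigma_t=\kappa_t|\bar y_t|,\qquad \tilde g=\sum_{t>t_0}\kappa_tp_t .$$
Since $\sigma_{t+1}=\min(\kappa_t|\bar y_{t+1}|,\Lambda\kappa_tG_t)\ge\sigma_t$, the sequence $\sigma_t$ is nondecreasing and at least $\Lambda$.

For a form of level $t>t_0$, summation by parts gives
$$F\cdot\tilde g-\kappa_tF\cdot\bar g=\sum_{t_0<l<t}(\kappa_l-\kappa_{l+1})\,F\cdot(p_1+\dots+p_l).$$
A term is nonzero only if $\kappa_{l+1}<\kappa_l$. Its absolute value is then at most $q\kappa_lG_l=q\sigma_{l+1}/\Lambda$. The whole sum is therefore at most $\sigma_t/100$ in absolute value.

We next bound the size of $\tilde g$. Let $\eta_t$ be the distance from $E_t$ to $V_{t-1}$. Then $\eta_t\le q$ and $\prod_t\eta_t=|\det E|\ge1$, so any subproduct of the $\eta_t$ is at least $1/Q$. Also
$$\eta_{t+1}\|p_{t+1}\|_2=|E_{t+1}\cdot p_{t+1}|\le|\bar y_{t+1}|+q\Gamma_t .$$
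Put $\alpha_t=\kappa_t\Gamma_t$. Then $\alpha_{t_0+1}\le\Lambda/\eta_{t_0+1}$. Using $\sigma_{t+1}\le2\Lambda\alpha_t$, we get
$$\alpha_{t+1}\le\alpha_t+\frac{\sigma_{t+1}+q\alpha_t}{\eta_{t+1}}\le\frac{3\Lambda}{\eta_{t+1}}\,\alpha_t .$$
Hence $\alpha_t\le(3\Lambda)^KQ$. As $\|\tilde g\|_\infty\le\sum_t\alpha_t$ and $\sigma_t\le q\alpha_t$, all these numbers are at most $2^{O(K\log N)}$.

We can therefore compute $f\in\mathbb Z^K$ with $\|f-\tilde g\|_\infty\le1$ in $\tilde O(K^2)$ operations. This rounding changes the value of a form by at most $q\le\sigma_t/100$. Together with (4), every form of level $t>t_0$, exceptional or not, satisfies
$$\left|\frac{F\cdot f}{\sigma_t}-\frac{F\cdot g}{|y_t|}\right|\le\frac3{100}. \tag{5}$$

**Step 5: The filter.** The integer $F\cdot f$ may have the wrong sign when $F$ is exceptional. We compensate with a margin that depends on the level of $F$. Such a margin need not be a sum of contributions from three vertices, but the square in (1) can supply it.

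For $t>t_0$, put $\mu_t=\lfloor\sigma_t/4\rfloor+t$. These integers are strictly increasing, and $0.5\sigma_t\le2\mu_t\le0.52\sigma_t$. Solve the system with $E_t\cdot h=0$ for $t\le t_0$ and $E_t\cdot h=z^{\mu_t}$ for $t>t_0$. Define
$$H_v=\frac{F_v\cdot h}{2Q},\qquad X_v=z^{F_v\cdot f}.$$
The powers $z^{\mu_t}$ and $z^{f_t}$ cost $\tilde O(K^2)$ operations in total. Each $H_v$ and $X_v$ then costs $N^{o(1)}$, because $F_v$ is short.

If $F(e)$ is zero or has level at most $t_0$, then $F(e)\cdot g=0$ and $W(e)=0$. Otherwise let $t$ be its level, and put $I=F(e)\cdot f+2\mu_t$. By (3),
$$\frac{z^I}{16Q^4}\le W(e)\le z^I .$$
Since $I$ is an integer, $W(e)\le1$ when $I\le0$, and $W(e)\ge2N$ when $I>0$. So we have a filter.

If $F(e)\cdot g>0$, then (5) gives $I\ge0.47\sigma_t$, and $e$ is accepted. If $F(e)\cdot g\le0$ and $F(e)$ is not exceptional, then $F(e)\cdot g\le-|y_t|$. In that case (5) gives $I\le-0.45\sigma_t$, and $e$ is rejected. All other accepted triples have exceptional forms, and Step 2 bounds their number. ∎

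### 3.6 Correctness and Runtime Analysis

**Proposition 7.** *Algorithm 1 always returns exactly the positive triples that were initially active, and uses $O(N^2)$ expected operations. If each vertex of the third class lies in at most $r$ of these triples, it uses $N^{4/3+o(1)}$ expected operations.*

*Proof.* We first specify steps 5 and 6. Lemma 3, applied to $x$ and the pool, gives
$$x'_v=F_v\cdot(4^{j+1}g)+\rho_v,\qquad|\rho_v|\le\big(4^{j+1}(D+1)+1\big)\theta_v .$$
Choose $\beta=O(\log N)$ so that $2^{6-\beta}|\rho_v|\le\theta_v$ for all active $v$. Apply Lemma 4, and then apply Lemma 6 to $2^\beta\hat x$. Apart from the direct test in step 3, each round costs $N^{4/3+o(1)}$ in expectation.

Let $U_j$ and $P_j$ be the active set and the accepted set at the start of round $j$. For $j\ge1$, let $\theta^{(j)}$ be the thresholds used to build that round's filter. Since $\hat x\ge x'$, every triple active in round $j$ satisfies
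$$4^jx(e)+\max_{v\in e}\theta^{(j)}_v>0\ \Longrightarrow\ e\in P_j. \tag{6}$$
Conversely, Lemmas 4 and 6 give
$$e\in P_j\ \Longrightarrow\ 4^jx(e)+4\max_{v\in e}\theta^{(j)}_v>0, \tag{7}$$
except for at most $r|U_j|$ triples in expectation. Call those triples *spurious*.

By (6), a positive triple is accepted as long as it is active. It is therefore collected no later than the round in which its first vertex is deactivated. This proves correctness.

It remains to bound the probability of the direct test. In round $j$, let $T_v$ consist of the $\lceil|P_j(v)|/20\rceil$ triples of $P_j(v)$ with the smallest $|x(e)|$. Say that the round *succeeds* if the conclusion of Lemma 2 holds both for these sets and for the full sets $P_j(v)$. In a successful round, every vertex that stays active has collected at least $40r$ triples. Hence
$$r|U_{j+1}|\le\tfrac3{40}|P_j| .$$
The set $P_{j+1}$ contains at most $r|U_{j+1}|$ positive triples, and at most that many spurious triples in expectation.

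Let $e$ be any other member of $P_{j+1}$. By (7), some $v\in e$ has $4^j|x(e)|<\theta_v^{(j+1)}$. Thresholds never increase as the pool grows, so (6) gives $e\in P_j$. For $j=0$ this membership is automatic. The pool contains at least $r$ members of $T_v$, so
$$|x(e)|<\theta^{(j+1)}_v\le\max_{e'\in T_v}|x(e')| .$$
At most $|T_v|-1\le|P_j(v)|/20$ members of $P_j(v)$ satisfy this inequality. Summing over $v$, there are at most $\frac3{20}|P_j|$ such triples.

After a successful round, the conditional expectation of $|P_{j+1}|$ is therefore at most $\frac3{10}|P_j|$. Let $Z_j=|P_j|$ if round $j$ is reached and all earlier rounds succeeded, and let $Z_j=0$ otherwise. Then $\mathbb E Z_J\le N^22^{-J}=N^{-2}$. Some round fails with probability $O(N^{-5}\log N)$. If $P_J$ is empty, all vertices are deactivated in step 2. The direct test, which costs $O(N^2)$, is thus used with probability $O(N^{-2})$. ∎

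*Proof of Theorem 1.* Work additively, treating zeros in the multiplicative problem as missing entries. Let $\mu>0$ bound the absolute values of the other entries. Pad both vectors to length $N$, and give all missing and padded entries the value $-4\mu$. A pair that uses such an entry loses to every genuine pair, and genuine pairs do not wrap around. It therefore suffices to solve the cyclic problem with maximizing indices.

Order the indices of $L$ uniformly at random, and let $I_i$ be the first $2^i$ of them. For $i=0,\dots,\log_2N$ we compute
$$M_i[m]=\max_{\ell\in I_i}\big(L[\ell]+R[m-\ell]\big).$$
The case $i=0$ is immediate. Given $M_i$, put $x_a=L[a]$, $x_b=R[b]$ and $x_c=-M_i[-c]$ on the three classes. Activate $I_{i+1}$ and all vertices of the other two classes. The positive active triples are exactly the pairs that improve on $M_i$. Algorithm 1 therefore gives $M_{i+1}$, with maximizing indices.

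If an output has more than $r$ improvements, its $r$ best indices in $I_{i+1}$, with ties broken by index, all lie outside $I_i$. Since $I_i$ is a uniformly random half of $I_{i+1}$, this has probability at most $2^{-r}$. The hypothesis of Proposition 7 thus holds except with probability $N2^{-r}$. Summing over the $\log_2N$ stages proves the bound. The $(\min,+)$ case follows by negating the inputs. ∎

### 3.7 Inference on Additive Factors

**Corollary 8.** *In the model of Theorem 1, the following can be computed exactly in the stated expected number of operations.*

1. *A Viterbi path of a hidden Markov model with $n$ steps, $k$ states and transition weights $\delta[x_{i+1}-x_i]$, given the prior and the likelihood vectors: $nk^{4/3+o(1)}$.*
2. *A maximizer and all single-variable max-marginals of $\psi(x_1+\dots+x_n)\prod_i\psi_i(x_i)$, where $x_i\in\{0,\dots,k-1\}$ and the factors are arbitrary nonnegative tables: $(nk)^{4/3+o(1)}$.*

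*Proof.* Each forward step of the Viterbi algorithm is one max-convolution of length $O(k)$ and one entrywise product. The maximizing indices give the path by backtracking.

For the second statement, use the balanced convolution tree of Serang (2014). The upward message at a node is the max-convolution of its children's messages. The downward message to a child is obtained by max-convolving the parent's downward message with the reversed upward message of the sibling. Depth $i$ thus requires $O(2^i)$ max-convolutions of length $O(nk/2^i)$. Summing over the depths gives the bound. ∎

## 4 Discussion

In exact arithmetic, the $p$-norm approach needs no assumption on the input. Exact ties and arbitrarily close near-ties are both allowed, and the operation count is below the $k^{3/2}$ limit of the reduction to matrix products.

### 4.1 Multidimensional Max-Convolution

Writing the indices of a $d$-dimensional tensor of width $k$ as digits in base $2k-1$ prevents carries. Tensor max-convolution thereby becomes a one-dimensional problem of length at most $(2k-1)^d$. For fixed $d$, Theorem 1 solves it exactly in $k^{4d/3+o(1)}$ expected real operations, compared with $k^{2d}$ for the naive method.

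### 4.2 Precision

Theorem 1 concerns arithmetic complexity. The numbers $X_v$ can have exponentially many digits, so the theorem gives no bound for floating-point arithmetic or for the word RAM. It does show that a lower bound above $k^{4/3+o(1)}$ cannot hold in any model that includes the real RAM. Such a bound would have to restrict multiplication, precision or some other resource.

### 4.3 The Remaining Gap to Standard Convolution

We have not reached the near-linear cost of standard convolution. Lemma 3 leaves about $k/r$ generators, and the sampling, linear algebra and exponentiation performed on them each cost about $(k/r)^2$ operations. A smaller exponent by this route would require all three to become subquadratic in the number of generators. Whether $k^{1+o(1)}$ real operations suffice remains open.
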